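\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xd}{x^{\dag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lnorm}[1]{\|#1\|_{L^2}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
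\DeclareMathOperator{\diag}{diag}

\title{No regularizer can replace the noise model:\\ The exact performance gap in ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned regularizers are usually combined with a data fidelity term that does not match the noise. For quadratic regularizers this is known to cause a performance gap, but one may hope that a sufficiently expressive regularizer makes up for the mismatch. We show that in ill-posed problems it makes up for none of it. For independent, identically distributed noise and a smooth fidelity $\sum_i\rho(y_i-(Ax)_i)$, we determine the smallest mean squared error over all regularizers, convex or not. For every injective compact operator and every compactly supported prior, it converges under refinement of the measurements to the Bayes risk in white Gaussian noise of variance $\Var\rho'(\eps)/(\EE\rho''(\eps))^2$. For regular noise densities, the gap to the best possible reconstruction therefore closes if and only if $\rho$ is essentially the negative log-density. The result follows from non-asymptotic, dimension-free bounds. These also give sharp constants when the error tends to zero, and they show that a wrong fidelity can cost the convergence rate for all regularizers at once.
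\end{abstract}

\section{Introduction}

This paper is about the limits of supervised learning of variational regularization. A random signal $\xd$ is observed through $y=A\xd+\eps\in\RR^m$ and is reconstructed by minimizing the sum of a fidelity term and a regularizer $\cP$. With unlimited training data and an unrestricted architecture, learning the regularizer means solving
\begin{equation}\label{eq:bilevel}
\begin{aligned}
\cR_\rho=\inf_{\cP}\quad&\EE\norm{\hat x(y)-\xd}^2\\
\text{s.t.}\quad&\hat x(y)\in\argmin_x\ \sum_{i=1}^m\rho\big(y_i-(Ax)_i\big)+\cP(x).
\end{aligned}
\end{equation}
In practice $\rho(t)=t^2/2$ is the default, also when the noise contains outliers or comes from sensors of unequal quality.

Banert, Brauer, Lorenz and Tondji \cite{BBLT} showed that this default has a price. Without a noise weight, the best Tikhonov, quadratic and Lavrentiev regularizers can all be worse than the best affine reconstruction. They asked which factors govern the size of such gaps. Their analysis concerns affine maps, and so it leaves room for a natural objection. A general regularizer is trained on the actual noisy data, and it might learn the noise along with the signal. In scalar denoising this does happen: for log-concave noise, least squares with a suitable regularizer reproduces the posterior mean exactly \cite{GN}.

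We prove that ill-posedness removes this possibility. Let $\cM(v)$ be the smallest mean squared error of any reconstruction when the noise is replaced by white Gaussian noise of variance $v$. Our result is
\begin{equation}\label{eq:law}
\cR_\rho\approx\cM(\sigma_\rho^2),\qquad
\sigma_\rho^2=\frac{\Var\rho'(\eps_1)}{(\EE\rho''(\eps_1))^2},
\end{equation}
with an explicit remainder. Thus the two terms of the variational problem have separate tasks. The fidelity converts the noise into an effective Gaussian noise level, and the best regularizer is Bayes optimal at that level.

The main part is the lower bound in \eqref{eq:law}, Theorem~\ref{thm:lower}. It holds for each given prior and assumes nothing about $\cP$, not even continuity. It does not reflect a lack of information in the data, since the true Bayes risk can be of smaller order (Section~\ref{sec:rates}).

\subsection{State of the art}

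Optimal regularizers are known in the quadratic class \cite{Alberti,BBLT}. For Gaussian noise and the matching fidelity, Gribonval \cite{Gribonval} and Gribonval and Machart \cite{GM} showed that the posterior mean solves a variational problem, and our upper bound starts from their construction. Gribonval and Nikolova \cite{GN} characterized noise models for which the posterior mean is exactly a proximity operator. They do not quantify the loss when it is not.

Bilevel learning of the fidelity was introduced by De los Reyes and Sch\"onlieb \cite{DS}. Hohage and Werner \cite{HW} proved fast rates for an $L^1$ fidelity under impulsive noise. Such results show what a good fidelity achieves, but not that a regularizer could not achieve the same.

Lower bounds for classes of convex penalties are due to Bellec \cite{Bellec} and, for random designs in the proportional regime, to Celentano and Montanari \cite{CM}; see also \cite{TYR}. In that regime, optimal convex losses and penalties were derived in \cite{AG}, and universality of specific estimators was proved in \cite{HS}. Here the operator is deterministic and ill-posed, and the penalty is arbitrary.

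The number $\sigma_\rho^2$ is Huber's asymptotic variance of an unpenalized M-estimator \cite{Huber}. For unrestricted estimators, the inverse Fisher information is known to act as a Gaussian noise level \cite{GrN}; the lower bound in Corollary~\ref{cor:colearn} is a version of this fact. An analogue of \eqref{eq:law} in coding is Lapidoth's theorem \cite{Lapidoth} that, for Gaussian random codebooks and nearest neighbor decoding, only the power of the noise matters. To our knowledge, the value of \eqref{eq:bilevel} for ill-posed problems with non-Gaussian noise has not been determined before.

Section~\ref{sec:setup} contains the assumptions and Section~\ref{sec:gauss} some tools for the Gaussian benchmark. We construct a good regularizer in Section~\ref{sec:upper} and show in Section~\ref{sec:lower} that none is better. Section~\ref{sec:discussion} derives the exact limit for compact operators, Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:conclusion} concludes.

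\subsection{Notation}

For a random vector $X$ we write $\Lnorm{X}^2=\EE\norm{X}^2$ and $\mmse(X\mid U)=\Lnorm{X-\EE(X\mid U)}^2$. Mutual information is denoted by $\cI$ and relative entropy by $\KL$. Scalar functions act on vectors entrywise. For operators, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_{\rm Fro}$ the Frobenius norm.

An observation $B\xd+g$ with independent standard Gaussian $g$ has \emph{precision} $B^*B$. Precisions of observations with independent noises add up. An observation of smaller precision can be simulated from one of larger precision.

\section{Problem setup}\label{sec:setup}

Let $H$ be a separable real Hilbert space and let $A\colon H\to\RR^m$, $(Ax)_i=\scp{a_i}{x}$, be nonzero. The signal satisfies $\EE\norm{\xd}^2<\infty$. The entries of $\eps$ are independent of each other and of $\xd$, with common law $\nu$.

We assume that $\rho''$ is bounded and Lipschitz continuous, and that $\psi=\rho'$ satisfies $0<\Var\psi(\eps_1)<\infty$ and $\EE\psi'(\eps_1)>0$. Convexity is not required. Multiplying $\rho$ by a positive number or adding an affine function can be compensated by a change of $\cP$. Hence we normalize
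\[
\EE\psi(\eps_1)=0,\qquad\EE\psi'(\eps_1)=1,\qquad\sigma^2:=\sigma_\rho^2=\EE\psi(\eps_1)^2 .
\]
Then $\bar\rho(t):=\EE[\rho(\eps_1-t)-\rho(\eps_1)]=t^2/2+O(|t|^3)$. We compare three risks.
\begin{description}
\item[Variational risk:] $\cR_\rho$ is the infimum in \eqref{eq:bilevel} over all $\cP\colon H\to\RR\cup\{\infty\}$, $\cP\not\equiv\infty$, and all Borel maps $\hat x$ that almost surely select a minimizer. Both may depend on $A$, $\nu$ and the prior. For quadratic $\rho$ we write $\cR_{\rm LS}$; then $\sigma^2=\Var\eps_1$.
\item[Bayes risk:] $\cR_{\rm Bayes}=\mmse(\xd\mid y)\le\cR_\rho$.
\item[Gaussian benchmark:] $\cM(v)=\mmse(\xd\mid A\xd+\sqrt v\,g)$, which is nondecreasing in $v$.
\end{description}

The bounds contain a free cutoff $0<s\le\norm A$. Put $G=A^*A$. Let $V$ be the span of its eigenvectors with eigenvalue at least $s^2$, let $k=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. We set
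\[
\xi=\Pi\xd,\quad x^\perp=\xd-\xi,\quad\alpha=\max_i\norm{a_i},\quad
L=\log\big(3+\norm{A\Pi}_{\rm Fro}^2/\alpha^2\big).
\]
Note that $L\le\log(3+m)$. We work in one of two settings. In both, $\tau$ measures the size of $x^\perp$, and $r=\sqrt k/s+\tau$.
\begin{description}
\item[(Q) Quadratic fidelity:] There is no further assumption, and
\[
\tau=\Lnorm{x^\perp},\qquad\delta=L^2\alpha/s .
\]
\item[(G) General fidelity:] Almost surely $\alpha\norm{\xd}\le D$ and $\norm{x^\perp}\le\tau$. Moreover $\bar\rho(t)>0$ for $0<|t|\le2D$, and
\[
\delta=L^2\alpha r\norm A^2/s^2 .
\]
\end{description}
The condition on $\bar\rho$ holds if $\rho$ is convex, if $\rho$ is the negative log-density of $\nu$, or if $D$ is small. The remainder in both settings is
\[
\Delta=\tau^2+\delta\,k/s^2 .
\]
Up to a constant, this is the risk of the truncated singular value decomposition with its variance term multiplied by $\delta$. Ill-posedness enters through $\delta$: the rows of a finely sampled smoothing operator are short compared with its relevant singular values.

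Fix $\theta\in(0,\frac12]$ and put $\eta=\theta s^2$. Positive constants $c,C$ and constants in $O(\cdot)$ depend only on $\nu$, $\rho$, $\theta$ and, in (G), on $D$. We will show that $\delta\le c$ implies
\begin{equation}\label{eq:main}
(1-\theta)\cM\big((1-\theta)\sigma^2\big)-C\Delta\ \le\ \cR_\rho\ \le\ (1+\theta)\cM\big((1+\theta)\sigma^2\big)+C\Delta ,
\end{equation}
where the upper bound needs an exponential moment of $\psi(\eps_1)$. Since $\theta$ is arbitrary, it is enough to prove this with fixed multiples of $\theta$.

We always assume $\delta\le1$, so that $L^2\alpha/s\le\delta$ and $\delta r^2\le2\Delta$. Let $G^{-1}$ be the inverse of $G$ on $V$, extended by zero, and let $\ell_i=\scp{a_i}{G^{-1}a_i}$. Then
\begin{equation}\label{eq:lev}
\ell_i\le\alpha^2/s^2,\qquad\sum_i\ell_i=k,\qquad e^L\ge\max\{ks^2,\norm A^2\}/\alpha^2 .
\end{equation}

\section{The Gaussian benchmark}\label{sec:gauss}

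We begin with tools that compare other observations with Gaussian ones. The ideas are known: the relation between information and mean squared error \cite{GSV}, the expansion of mutual information for weak inputs \cite{PM}, and channel universality \cite{KXZ}. We prove the versions we need.

For $\lambda\ge0$ let $z_\lambda=\sqrt\lambda\,\xi+g$, with a standard Gaussian $g$ in $V$ that is independent of everything else.

\begin{lemma}[From information to risk]\label{lem:info}
Let $U,U'$ be observations with finite information about $\xd$. If $|\cI(\xd;U,z_\lambda)-\cI(\xd;U',z_\lambda)|\le\iota$ for $\lambda=0$ and for $\lambda=\lambda_0>0$, then
\[
\mmse(\xi\mid U',z_{\lambda_0})\le\mmse(\xi\mid U)+4\iota/\lambda_0 .
\]
In particular, for all $v>0$,
\begin{equation}\label{eq:lowpass}
\mmse(\xi\mid A\xi+\sqrt v\,g)\le\cM((1+\theta)v)+2\tau^2/\theta .
\end{equation}
\end{lemma}
\begin{proof}
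The I-MMSE identity of \cite{GSV}, applied conditionally on $U$, states that
\[
\cI(\xd;U,z_{\lambda_0})-\cI(\xd;U)=\frac12\int_0^{\lambda_0}\mmse(\xi\mid U,z_\lambda)\,d\lambda .
\]
The same holds for $U'$, and both integrands are nonincreasing. This gives the first claim.

For \eqref{eq:lowpass} let $v'=(1+\theta)v$ and $U=A\xd+\sqrt{v'}g$, and let $U'$ be the projection of $U$ onto $AV$. The rest of $U$ is a Gaussian observation of $Ax^\perp$, which adds at most $\iota=s^2\tau^2/(2v')$ to the information. For $\lambda_0=\theta s^2/v'$, the pair $(U',z_{\lambda_0})$ has precision at most $G\Pi/v$.
\end{proof}

Let $\kappa(t)=|t|^3/(1+|t|)$. This function is convex, is comparable to $\min\{t^2,|t|^3\}$, and satisfies $\kappa(2t)\le8\kappa(t)$. We call a channel with real input $t$ and output $u$ \emph{$F$-regular} if, for every square-integrable input,
\[
\Big|\cI(t;u)-\frac F2\Var t\Big|\le C\,\EE\kappa(t).
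\]

\begin{lemma}[Two regular channels]\label{lem:channels}
The following hold with constants depending only on the channel.
\begin{enumerate}
\item[(a)] Let $\chi\ne0$ be bounded with $\int\chi\,d\nu=0$. Let $\tilde t$ be the projection of $t$ onto $[-b_0,b_0]$, where $b_0=1/(2\norm\chi_\infty)$. The channel $u\sim(1+\tilde t\chi)\nu$ is $F$-regular with $F=\int\chi^2d\nu$.
\item[(b)] Let $\eps_1$ have density $f=e^{-W}$ with $W''$ bounded and Lipschitz. Then $W'(\eps_1)$ is centered and sub-Gaussian, $F:=\EE W'(\eps_1)^2=\EE W''(\eps_1)$, and the channel $u=t+\eps_1$ is $F$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P_t$ is the output law for input $t$, then
\begin{equation}\label{eq:golden}
\cI(t;u)=\EE\KL(P_t\|P_0)-\KL(\EE P_t\|P_0).
\end{equation}

(a) We have $\KL(P_t\|P_0)=F\tilde t^2/2+O(|\tilde t|^3)$ and $\EE P_t=P_{\EE\tilde t}$. Hence $\cI(t;u)=\frac F2\Var\tilde t+O(\EE|\tilde t|^3)$. The claim follows because $|\tilde t|^3$, $t^2-\tilde t^2$, $|t-\tilde t|$ and $|t-\tilde t|^2$ are all at most $C\kappa(t)$.

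(b) Taylor's formula gives $f(u-t)/f(u)=\exp(tW'(u)+O(t^2))$. Integration against $f$ shows that $W'(\eps_1)$ is sub-Gaussian. The two identities follow from $\int f'=\int f''=0$. Consequently
\[
\KL(P_t\|P_0)=\EE[W(\eps_1+t)-W(\eps_1)]=Ft^2/2+O(\kappa(t)).
\]
Since $\EE\kappa(t-\EE t)\le8\EE\kappa(t)$, we may assume $\EE t=0$. It remains to bound the last term in \eqref{eq:golden}.

For $|t|\le1$ we have $dP_t/dP_0=1+tW'+O(t^2)$ in $L^2(P_0)$. Split the mixture according to the event $E=\{|t|\le1\}$. Convexity of $\KL$ and its bound by the chi-square divergence give
\[
\KL(\EE P_t\|P_0)\le C\,\frac{(\EE t\one_E)^2+(\EE t^2\one_E)^2}{\PP(E)}+C\,\EE t^2\one_{E^c},
\]
with the fraction omitted if $\PP(E)=0$. The fraction is at most $|\EE t\one_E|+\EE t^4\one_E$, and $|\EE t\one_E|=|\EE t\one_{E^c}|$. So all terms are at most $C\EE\kappa(t)$.
\end{proof}

To obtain weak inputs for an arbitrary prior, we center at a fictitious pilot observation
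\begin{equation}\label{eq:pilot}
w=\xi-\omega,\qquad\omega\sim\cN(0,\theta^{-1}\sigma^2G^{-1})\ \text{ independent of }(\xd,\eps).
\end{equation}
It has the small precision $\theta G\Pi/\sigma^2$.

\begin{lemma}[Gaussian replacement]\label{lem:replace}
Let $B=A$ or $B=A(\Pi+\eta G^{-1})$, and let $t=B(\xd-w)$. Given $(\xd,w)$, let $u_1,\dots,u_m$ be independent outputs of an $F$-regular channel with inputs $t_1,\dots,t_m$, where $0<F\le(1+\theta)/\sigma^2$. Then
\[
\cM\big(\sigma^2/(1+9\theta)\big)\le\mmse(\xi\mid w,u)+C\Delta .
\]
\end{lemma}
\begin{proof}
Replace the $u_i$ one at a time by $u_i^\circ=t_i+g_i/\sqrt F$. This channel is $F$-regular by Lemma~\ref{lem:channels}(b). By the chain rule, step $i$ changes $\cI(\xd;w,u,z_\lambda)$ by
\[
\cI(t_i;u_i^\circ\mid\mathcal H_i)-\cI(t_i;u_i\mid\mathcal H_i),
\]
where $\mathcal H_i$ consists of $w$, $z_\lambda$ and the other current outputs. Both terms are within $C\EE\kappa(t_i)$ of $\frac F2\EE\Var(t_i\mid\mathcal H_i)$.

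Now $t=B\omega+Bx^\perp$, and $(B\omega)_i$ is a centered Gaussian with variance at most $C\ell_i$. By \eqref{eq:lev}, the total change is at most
\[
C\sum_i\ell_i^{3/2}+C\Lnorm{Bx^\perp}^2\le C(k\alpha/s+s^2\tau^2)\le Cs^2\Delta .
\]
Lemma~\ref{lem:info} with $\lambda_0=\eta/\sigma^2$ yields $\mmse(\xi\mid w,u^\circ,z_{\lambda_0})\le\mmse(\xi\mid w,u)+C\Delta$.

The observations $w$, $u^\circ+Bw$ and $z_{\lambda_0}$ have independent Gaussian noises. As $B^*B\preceq(1+\theta)^2G$, their total precision is at most $(2\theta+(1+\theta)^3)G/\sigma^2\preceq(1+9\theta)G/\sigma^2$. Estimating $x^\perp$ by zero adds at most $\tau^2$ to the risk.
\end{proof}

\section{Learning a regularizer that attains the benchmark}\label{sec:upper}

In this section we assume
\begin{equation}\label{eq:exp}
\EE\exp(c_0|\psi(\eps_1)|)<\infty\quad\text{for some }c_0>0 .
\end{equation}
We first couple the gradient of the fidelity with a Gaussian vector. The proof adapts the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ} to weighted sums.

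\begin{lemma}[Gaussian coupling]\label{lem:clt}
The vector $\zeta=\Pi A^*\psi(\eps)$ can be coupled with $\gamma\sim\cN(0,\sigma^2G\Pi)$ so that $\Lnorm{\zeta-\gamma}^2\le C\alpha^2kL^3$.
\end{lemma}
\begin{proof}
By Skorokhod's embedding, write $\psi(\eps_i)=B_i(T_i)$ with independent copies $(B_i,T_i)$ of a Brownian motion and a stopping time of mean $\sigma^2$. Let $p_t=\PP(T_1>t)$. By Doob's inequality and \eqref{eq:exp}, the stopped path leaves $[-z,z]$ with probability at most $Ce^{-c_0z}$. Brownian motion stays in $[-z,z]$ up to time $t$ with probability at most $2e^{-t/z^2}$. Hence $p_t\le C\exp(-ct^{1/3})$.

Work on $V$ and put $\Gamma_t=\sum_i\one_{\{T_i>t\}}\Pi a_i\otimes\Pi a_i$, so that $\EE\Gamma_t=p_tG$. On an extension of the probability space, $\zeta=\int_0^\infty\Gamma_t^{1/2}dW_t$ for a Brownian motion $W$ in $V$. Set $\gamma=\int_0^\infty(p_tG)^{1/2}dW_t$.

For $X\succeq0$ and $Y\succ0$, expansion in the two eigenbases shows
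\[
\norm{X^{1/2}-Y^{1/2}}_{\rm Fro}^2\le\min\big\{\tr\big((X-Y)^2Y^{-1}\big),\ \tr X+\tr Y\big\}.
\]
For $X=\Gamma_t$ and $Y=p_tG$ with $p_t>0$, the first expression has mean $(1-p_t)\sum_i\norm{\Pi a_i}^2\ell_i\le\alpha^2k$. The second has mean at most $2p_t\alpha^2e^L$. It\^o's isometry gives
\[
\Lnorm{\zeta-\gamma}^2\le\alpha^2\int_0^\infty\min\{k,2e^Lp_t\}\,dt\le C\alpha^2kL^3.\qedhere
\]
\end{proof}

\begin{theorem}[A regularizer that attains the benchmark]\label{thm:upper}
Assume (Q) or (G), and \eqref{eq:exp}. If $\delta\le c$, then
\[
\cR_\rho\le(1+\theta)\cM\big((1+\theta)\sigma_\rho^2\big)+C\Delta .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the regularizer.} On $V$ put $G_0=G-\eta I\succeq(1-\theta)G$ and $v=\sigma^2/(1-\theta)$, and write $\norm x_{G_0}^2=\scp x{G_0x}$. Take $\gamma$ from Lemma~\ref{lem:clt}, with $(\eps,\gamma)$ independent of $\xd$. Take also an independent $\gamma_0\sim\cN(0,vG_0-\sigma^2G)$ in $V$. Then $z=G_0\xi+\gamma+\gamma_0$ is a Gaussian observation of $\xi$ with precision $G_0/v\succeq(1-\theta)^2G/\sigma^2$.

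The posterior mean $S=\EE(\xi\mid z)$ equals $\nabla\Lambda(z)$ for the finite convex function
\[
\Lambda(z)=v\log\int\exp\Big(\frac{\scp z{\xi'}-\norm{\xi'}_{G_0}^2/2}{v}\Big)\,\mu(d\xi'),
\]
where $\mu$ is the law of $\xi$. By \eqref{eq:lowpass},
\begin{equation}\label{eq:S}
\Lnorm{S-\xi}^2\le\cM\big((1+\theta)(1-\theta)^{-2}\sigma^2\big)+C\tau^2 .
\end{equation}
With the convex conjugate $\Lambda^*$ we define
\[
\cP_0(x)=\Lambda^*(x)-\tfrac12\norm x_{G_0}^2,\qquad\cP(x)=\cP_0(x)-\scp{\gamma_0}x\qquad(x\in V),
\]
and $\cP=\infty$ outside $V$. We bound the risk on average over $\gamma_0$. Some fixed value of $\gamma_0$ is then at least as good.

Put $Q(h)=\sum_i[\rho(\eps_i-\scp{a_i}h)-\rho(\eps_i)+\scp{a_i}h\psi(\eps_i)]$ and $N(h)=Q(h)-\frac12\norm{Ah}^2$. Up to terms independent of $x\in V$, the lower level objective has the two forms
\begin{gather}
Q(x-\xd)-\scp{\zeta+\gamma_0}{x-\xi}+\cP_0(x),\label{eq:form1}\\
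\big[\Lambda^*(x)-\scp zx\big]+\tfrac\eta2\norm{x-\bar\xi}^2+N(x-\xd),\qquad\bar\xi=\xi+(\zeta-\gamma)/\eta .\label{eq:form2}
\end{gather}
In (Q) we have $N=0$, and the objective is strongly convex. In (G) the domain of $\Lambda^*$ lies in the ball $V_D=\{x\in V:\alpha\norm x\le D\}$. In both cases minimizers exist, and we may select one, $\hat x$, measurably. Since $S$ minimizes the bracket in \eqref{eq:form2},
\begin{equation}\label{eq:compare}
\norm{\hat x-\bar\xi}^2\le\norm{S-\bar\xi}^2+\tfrac2\eta\big(|N(S-\xd)|+|N(\hat x-\xd)|\big).
\end{equation}

\emph{Step 2: the term $N$ in setting (G).} Condition on $\xd$. For fixed $h$, the summands of $Q(h)$ are independent, have means $\bar\rho(\scp{a_i}h)$, and are bounded by $C\scp{a_i}h^2$. Take a net of $V_D$ with mesh $e^{-3L}D/\alpha$ and at most $e^{CkL}$ points. Hoeffding's inequality and a union bound give an event $E$ with $\PP(E^c)\le e^{-2L}$ on which
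\begin{equation}\label{eq:net}
\Big|Q(h)-\sum_i\bar\rho(\scp{a_i}h)\Big|\le C\sqrt{kL}\,\alpha\norm h\norm{Ah}+Ce^{-L}\qquad(h\in V_D-\xd).
\end{equation}
To pass from the net to $V_D$ we used \eqref{eq:lev} and the fact that the left side is $C\norm A^2/\alpha$-Lipschitz on this set.

Next we localize $S$ and $\hat x$. Write $\Lambda(z)=\frac12\scp z{G_0^{-1}z}-vU(z)$, where
\[
U(z)=-\log\int\exp\big(-\norm{G_0^{-1}z-\xi'}_{G_0}^2/(2v)\big)\,\mu(d\xi')\ \ge0 .
\]
Conjugation gives $\cP_0\ge0$, and Fenchel's equality gives
\[
\cP_0(S)+\tfrac12\norm{S-G_0^{-1}z}_{G_0}^2=vU(z).
\]
Therefore $\cP_0(S)+\norm{A(S-\xd)}^2\le C\Xi$, where
\[
\Xi=kL+s^2\tau^2+U(z)+\norm{G^{-1/2}\zeta}^2+\norm{G^{-1/2}\gamma}^2+\norm{G^{-1/2}\gamma_0}^2 .
\]
Since $\bar\rho(t)\ge ct^2$ for $|t|\le2D$, estimate \eqref{eq:net} implies $Q(h)\ge c\norm{Ah}^2-CkL$ on $E$. Also $Q(h)\le C\norm{Ah}^2$, and $\norm{A(x-\xi)}\le\norm{A(x-\xd)}$ for $x\in V$. Comparing \eqref{eq:form1} at $\hat x$ and at $S$, we obtain $\norm{A(\hat x-\xd)}^2\le C\Xi$ on $E$.

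For $h=S-\xd$ and $h=\hat x-\xd$ it follows that $\norm h\le\norm{Ah}/s+\tau\le C\sqrt\Xi/s$ on $E$. Using \eqref{eq:net} again, together with $e^{-L}\le\alpha/s$, we get
\begin{equation}\label{eq:N}
|N(h)|\le C\alpha\norm h\big(\norm{Ah}^2+\sqrt{kL}\norm{Ah}\big)+Ce^{-L}\le C\frac\alpha s\,\Xi^{3/2}\quad\text{on }E.
\end{equation}

To bound $\Xi$, partition $V_D$ into at most $e^{CkL}$ cells of $G_0$-diameter at most one. Let $\pi$ be the $\mu$-mass of the cell that contains $\xi$. Then $\PP(\pi\le e^{-t})\le e^{CkL-t}$ and
\[
U(z)\le-\log\pi+C+C\norm{G^{-1/2}(\gamma+\gamma_0)}^2 .
\]
The three squared norms in $\Xi$ have $L^2$ norm at most $Ck$; for $\zeta$ this follows by expanding the fourth moment and using \eqref{eq:lev}. Hence $\Lnorm\Xi\le CLs^2r^2$. By \eqref{eq:N}, the integral over $E$ of the last term in \eqref{eq:compare} is at most $CL^{3/2}\alpha r^3\le C\Delta$.

On $E^c$ we use $\norm{\hat x-S}\le2D/\alpha$ instead of \eqref{eq:compare}. This contributes at most $Ce^{-2L}/\alpha^2\le C\alpha^2/s^4\le C\Delta$ in mean square.

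\emph{Step 3: conclusion.} In both settings we have shown that $\Lnorm{\hat x-\bar\xi}\le\Lnorm{S-\bar\xi}+C\sqrt\Delta$. Lemma~\ref{lem:clt} gives $\Lnorm{\bar\xi-\xi}^2\le C\alpha^2kL^3/s^4\le C\Delta$. Thus $\Lnorm{\hat x-\xd}\le\Lnorm{S-\xi}+C\sqrt\Delta$, and \eqref{eq:S} completes the proof.
\end{proof}

In \cite[Theorem 4.1]{BBLT}, learning the noise weight closes the gap to the best affine map. We obtain the counterpart for non-Gaussian noise and arbitrary reconstruction maps.

\begin{corollary}[Learning the fidelity as well]\label{cor:colearn}
Let $\nu$ have a density $e^{-W}$ as in Lemma~\ref{lem:channels}(b), with Fisher information $F$, and let $\rho=W/F$. Assume (Q) or (G), and $\delta\le c$. Then
\[
\cM\big((1-\theta)/F\big)-C\Delta\le\cR_{\rm Bayes}\le\cR_\rho\le(1+\theta)\cM\big((1+\theta)/F\big)+C\Delta .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:channels}(b), $\sigma_\rho^2=1/F$ and \eqref{eq:exp} holds. So Theorem~\ref{thm:upper} gives the upper bound. For the lower bound apply Lemma~\ref{lem:replace} with $B=A$ and $u=y-Aw=t+\eps$, and note that $\mmse(\xi\mid w,u)\le\cR_{\rm Bayes}$.
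\end{proof}

\section{No regularizer beats the benchmark}\label{sec:lower}

We now come to the main result. A central limit theorem for $\zeta$ is not enough here. The reconstruction may be discontinuous, and it sees all of $y$, including the components that reveal the non-Gaussian structure of the noise.

Instead we construct a second signal and a second noise vector with the same joint law as the first. The noise is changed in a sparse random set of entries, in such a way that on average the fidelity is pulled towards the wrong one of the two signals. The regularizer cancels when the two minimization problems are compared, so it cannot resist this pull.

\begin{theorem}[Lower bound for all regularizers]\label{thm:lower}
Assume (Q) or (G). If $\delta\le c$, then
\[
\cR_\rho\ge(1-\theta)\cM\big((1-\theta)\sigma_\rho^2\big)-C\Delta .
\]
\end{theorem}
\begin{proof}
We write $x$ for $\xd$ in this proof.

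\emph{Step 1: a second signal and noise.} For a compact interval $J$ of positive probability let $\psi_J=(\psi-\EE[\psi(\eps_1)\mid\eps_1\in J])\one_J$, and put $\chi=\psi_J/\int\psi_J^2d\nu$. If $J$ is large enough, then $\chi$ is well defined and bounded, and
\begin{equation}\label{eq:chi}
\int\chi\,d\nu=0,\qquad\int\chi\psi\,d\nu=1,\qquad F:=\int\chi^2d\nu\le\frac{1+\theta}{\sigma^2}.
\end{equation}
With the pilot \eqref{eq:pilot} put
\[
t=A(\Pi+\eta G^{-1})(x-w),\qquad\text{so that}\qquad A^*t=(G+\eta I)\omega .
\]
Let $\tilde t_i$ be the clipped value from Lemma~\ref{lem:channels}(a). Given $(x,w)$, draw independent pairs $(\eps_i,u_i)$ from the maximal couplings of $\nu$ and $(1+\tilde t_i\chi)\nu$. Explicitly, $u_i=\eps_i$, except that with probability $(\tilde t_i\chi(\eps_i))_-$ it is redrawn from the law proportional to $(\tilde t_i\chi)_+\nu$. Then $u_i\ne\eps_i$ only if both lie in $J$, and
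\begin{equation}\label{eq:jump}
\begin{gathered}
\PP(u_i\ne\eps_i\mid x,w,\eps)\le C|t_i|,\qquad\PP(u_i\ne\eps_i\mid x,w,u)\le C|t_i|,\\
\EE[\psi(u_i)-\psi(\eps_i)\mid x,w]=\tilde t_i .
\end{gathered}
\end{equation}

Let $(x',\eps')$ be a conditionally independent copy of $(x,\eps)$ given $(w,u)$. Primes denote quantities formed from $(x',\eps',w,u)$. Swapping primed and unprimed variables preserves the joint law. In particular, $y'=Ax'+\eps'$ has the same law as $y$.

Fix a regularizer and a selection $\hat x$ of its minimizers. Put
\[
h=\hat x(y)-x,\qquad d=x-x',\qquad M^2=\mmse(\xi\mid w,u)=\tfrac12\Lnorm{\Pi d}^2 .
\]
By Lemmas~\ref{lem:channels}(a) and \ref{lem:replace}, it suffices to prove
\begin{equation}\label{eq:goal}
M^2\le(1+\theta)\Lnorm h^2+C\Delta .
\end{equation}
We may assume $\Lnorm h\le M$. Since $M\le\Lnorm\omega\le C\sqrt k/s$, we then have
\begin{equation}\label{eq:size}
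\Lnorm h+\Lnorm d\le Cr .
\end{equation}

\emph{Step 2: eliminating the regularizer.} Let $\cD(x,y)=\sum_i\rho(y_i-\scp{a_i}x)$. Adding the minimality inequalities for $y$ and $y'$ gives, almost surely,
\begin{equation}\label{eq:twopoint}
\cD(\hat x(y),y')-\cD(\hat x(y),y)+\cD(\hat x(y'),y)-\cD(\hat x(y'),y')\ge0 .
\end{equation}
Put $p=Ah$, $q=Ad$ and $\Phi(u,v)=\rho(u-v)-\rho(u)$. The left side of \eqref{eq:twopoint} equals $Z+Z'$ for the integrable variable
\[
Z=\sum_i\big[\Phi(\eps_i',p_i+q_i)-\Phi(\eps_i,p_i)\big].
\]
Hence $\EE Z\ge0$. We split $Z=Z_1+Z_2+Z_3$ with
\begin{align*}
Z_1&=\sum_i\big[\Phi(u_i,p_i)-\Phi(\eps_i,p_i)\big],\\
Z_2&=\sum_i\big[\Phi(u_i,p_i+q_i)-\Phi(u_i,p_i)\big],\\
Z_3&=\sum_i\big[\Phi(\eps_i',p_i+q_i)-\Phi(u_i,p_i+q_i)\big].
\end{align*}

\emph{Step 3: expansion.} Let $\bar p_i=|p_i|+|q_i|$. As $\psi'$ is bounded and Lipschitz, we have for $u,e\in J$ and $v\in\RR$
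\[
\Phi(u,v)-\Phi(e,v)=-v(\psi(u)-\psi(e))+O(\min\{|v|,v^2\}),
\]
and the $i$-th term of $Z_2$ equals
\[
-q_i\psi(u_i)+q_i(p_i+q_i/2)\psi'(u_i)+O(|q_i|\min\{\bar p_i,\bar p_i^2\}).
\]
In (Q) both formulas are exact. Define
\begin{align*}
n_i&=\EE[\psi(u_i)-\psi(\eps_i)\mid x,w,\eps]-\tilde t_i,\\
\hat n_i&=\EE[\psi(u_i)-\psi(\eps_i)\mid x,w,u]-\tilde t_i,\\
\bar n_i&=\scp{a_i}{x-w}\,(\psi'(u_i)-1),
\end{align*}
and $\mathcal E=\EE\sum_i(|t_i|+|t_i'|+|q_i|)\min\{\bar p_i,\bar p_i^2\}$.

In $Z_1$ we condition on $(x,w,\eps)$, which determines $h$. In $Z_2$ we use $\EE(q\mid w,u)=0$. In $Z_3$ we condition on $(x,\eps,x',w,u)$; this determines $h+d$, and the conditional law of $\eps'$ depends only on $(x',w,u)$. With \eqref{eq:jump} we obtain
\begin{equation}\label{eq:Z}
\begin{aligned}
\EE Z_1&=-\EE\scp h{A^*(\tilde t+n)}+O(\mathcal E),\\
\EE Z_2&=\EE\scp{h+d/2}{Gd+A^*(\bar n-\bar n')}+O(\mathcal E),\\
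\EE Z_3&=\EE\scp{h+d}{A^*(\tilde t'+\hat n')}+O(\mathcal E).
\end{aligned}
\end{equation}
In (Q) we have $\bar n=0$, and the terms $O(\mathcal E)$ are absent.

\emph{Step 4: the error terms.} Given $(x,w)$, the $n_i$ are independent, centered and bounded by $C|t_i|$. The same is true of the $\hat n_i$. Since $\EE t_i^2\le C\ell_i$,
\begin{equation}\label{eq:scatter}
\Lnorm{A^*n}^2+\Lnorm{A^*\hat n}^2\le C\sum_i\norm{a_i}^2\ell_i\le C\alpha^2k .
\end{equation}
This is the key use of ill-posedness. The vectors $n$ and $\hat n$ are as large as $t$, but their entries are uncorrelated, so $A^*$ damps them.

Let $X$ be $t$ or $A\omega$. Each $X_i$ is a centered Gaussian with variance at most $C\ell_i\le C\alpha^2/s^2$. For $b=C_1\sqrt L\,\alpha/s$ with a large constant $C_1$,
\[
\Lnorm{(|X_i|-b)_+}\le b^{-1}\Lnorm{X_i^2\one_{\{|X_i|>b\}}}\le C\ell_i\,b^{-1}e^{-L/2}.
\]
Summing and using \eqref{eq:lev} gives
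\begin{equation}\label{eq:overflow}
\Big\|\sum_i(|X_i|-b)_+\Big\|_{L^2}\le C\sqrt k .
\end{equation}
For $\delta\le c$ we have $b\le b_0$, and hence $\Lnorm{A^*(t-\tilde t)}\le C\alpha\sqrt k$. Note that $\alpha\sqrt k\le\delta s^2r$.

Two more estimates are needed in (G). Put $c_i=\scp{a_i}{\omega+x^\perp}$. Given $(x,w)$, the $\bar n_i$ are independent, with variances at most $Cc_i^2$ and means bounded by $C|c_it_i|$. Gaussian moment bounds and the independence of $\omega$ and $x$ give $\EE c_i^2t_i^2\le C(\alpha/s)^2\EE c_i^2$. Since $\sum_i\EE c_i^2\le Cs^2r^2$,
\[
\Lnorm{A^*\bar n}\le C(\alpha+\norm A\alpha/s)\,sr\le C\delta s^2r .
\]
Next, $|t_i|+|t_i'|+|q_i|\le4b+2\alpha\tau+o_i$, where $o_i$ is the sum of $(|X_i|-b)_+$ over $X=t,t',A\omega,A\omega'$. We have $\bar p_i\le\alpha(\norm h+\norm d)$ and $\norm{\bar p}\le\norm A(\norm h+\norm d)$. So \eqref{eq:size} and \eqref{eq:overflow} yield
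\[
\mathcal E\le C(b+\alpha\tau)\norm A^2r^2+C\alpha r\sqrt k\le C\delta s^2r^2 .
\]

\emph{Step 5: conclusion.} We insert these bounds into \eqref{eq:Z} and use \eqref{eq:size}. In both settings,
\[
0\le-\EE\scp h{A^*(t-t')}+\EE\scp d{A^*t'}+\EE\scp{h+d/2}{Gd}+C\delta s^2r^2 .
\]
Now $A^*(t-t')=(G+\eta I)\Pi d$, and the swap symmetry gives $\EE\scp d{A^*t'}=-\frac12\EE\scp d{A^*(t-t')}$. The terms containing $G\Pi d$ cancel, and we are left with
\[
\eta\,\EE\scp{h+d/2}{\Pi d}\le\EE\scp{h+d/2}{G(I-\Pi)d}+C\delta s^2r^2 .
\]
By conditional independence, $\EE\scp h{\Pi d}=\EE\scp h{\xi-\EE(\xi\mid w,u)}\ge-M\Lnorm h$. Moreover, $\norm{G(I-\Pi)}\le s^2$ and $\Lnorm{(I-\Pi)d}\le2\tau$. Division by $\eta=\theta s^2$ gives
\[
M^2-M\Lnorm h\le\frac2\theta\big(\tau\Lnorm h+\tau^2\big)+C\delta r^2 .
\]
The left side is at least $\frac12(M^2-\Lnorm h^2)$. Young's inequality now gives \eqref{eq:goal}.
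\end{proof}

\begin{remark}
The proof uses the reconstruction map only through \eqref{eq:twopoint}. For least squares this inequality reads $\scp{A\hat x(y)-A\hat x(y')}{y-y'}\ge0$. It holds for the solutions of $0\in A^*(Ax-y)+T(x)$ whenever $A^*A+T$ is monotone. The theorem therefore covers some non-variational methods as well. Examples are Lavrentiev regularization when the system matrix has a positive semidefinite symmetric part, and fixed points of plug-and-play forward-backward splitting with a firmly nonexpansive denoiser.
\end{remark}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}. We now show that the two bounds meet for every injective compact operator.

Let $K\colon H\to L^2(\Omega)$ be compact and injective, with a bounded domain $\Omega\subset\RR^n$. The Radon transform on a disk is an example. Divide $\Omega$ into $m$ cells of positive measure whose maximal diameter tends to zero as $m\to\infty$. Let $\phi_1,\dots,\phi_m$ be their indicator functions, normalized in $L^2(\Omega)$. The data are
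\begin{equation}\label{eq:cont}
y_i=\scp{K\xd}{\phi_i}+\eps_i,\qquad i=1,\dots,m .
\end{equation}
For Gaussian $\nu$ this is the usual discretization of the white noise model. Let $\cM_\infty(v)$ be the Bayes risk for observing $K\xd$ in Gaussian white noise of variance $v$.

\begin{theorem}[The exact performance gap]\label{thm:limit}
Consider \eqref{eq:cont} and assume \eqref{eq:exp}. Suppose that $\rho$ is quadratic or that the prior has compact support. Then
\[
\lim_{m\to\infty}\cR_\rho=\cM_\infty(\sigma_\rho^2).
\]
Suppose in addition that the prior has compact support and is not a point mass, and that $\nu$ has a density $e^{-W}$ as in Lemma~\ref{lem:channels}(b). Then
\[
\lim_{m\to\infty}(\cR_\rho-\cR_{\rm Bayes})=\cM_\infty(\sigma_\rho^2)-\cM_\infty(1/F),
\]
and this limit is zero if and only if $\rho$ is a positive multiple of $W$ plus an affine function.
\end{theorem}
\begin{proof}
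We first treat the benchmark. For observations $U,U'$ and $R>0$, truncation of $\xd$ and Pinsker's inequality give
\[
\big(\mmse(\xd\mid U)-\mmse(\xd\mid U,U')\big)^{1/2}\le R\sqrt{2\,\cI(\xd;U'\mid U)}+\Lnorm{\xd\one_{\{\norm{\xd}>R\}}} .
\]
If $U'$ is $B\xd$ plus independent standard white noise, the information is at most $\frac12\Lnorm{B\xd}^2$. The choice $B=(1/v-1/v')^{1/2}K$ for $v<v'$ shows that $\cM_\infty$ is continuous. The projections $P_m$ onto the span of the $\phi_i$ converge strongly to the identity. So the choice $B=(I-P_m)K/\sqrt v$ shows that $\cM(v)\to\cM_\infty(v)$.

The $\phi_i$ tend weakly to zero, uniformly in $i$. Compactness of $K$ thus gives $\alpha=\max_i\norm{K^*\phi_i}\to0$, and also $G=K^*P_mK\to K^*K$ in norm. Fix $s<\norm K$ that is not a singular value of $K$. Then $\Pi$ converges in norm to the corresponding spectral projection of $K^*K$. Hence $k$, $r$ and $\norm A$ stay bounded, $L=O(\log(1/\alpha))$, and $\delta\to0$. For a compactly supported prior, (G) holds for large $m$ with a fixed small $D$ and $\tau=\operatorname{ess\,sup}\norm{x^\perp}$.

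Since $K$ is injective, $\lim_{m}\tau$ tends to zero as $s\to0$ in both settings. Letting $m\to\infty$, then $s\to0$, then $\theta\to0$ in \eqref{eq:main} proves the first limit. Corollary~\ref{cor:colearn} gives $\cR_{\rm Bayes}\to\cM_\infty(1/F)$ in the same way.

Integration by parts gives $1=\EE\psi'(\eps_1)=\Cov(\psi(\eps_1),W'(\eps_1))$. So $\sigma_\rho^2\ge1/F$, with equality exactly when the normalized $\psi$ equals $W'/F$.

It remains to see that $\cM_\infty$ is strictly increasing. Let $v<v'$. The observation at level $v$ is equivalent to the observation $U$ at level $v'$ together with $U'$ as above. If the risks are equal, then $\xd-\EE(\xd\mid U)$ is uncorrelated with each coordinate of $U'$. This forces $K\xd$, and hence $\xd$, to be a function of $U$. But the posterior given $U$ is equivalent to the prior, which is not a point mass.
\end{proof}

In words:
\begin{quote}
In an ill-posed problem, the fidelity alone decides how much of the information in the data is available. The regularizer can use all of that, and no more.
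\end{quote}

Some ill-posedness is necessary for this. Take $A=I$, a standard Gaussian signal and logistic noise. Applying \cite[Proposition 2]{GN} in each coordinate gives $\cR_{\rm LS}=\cR_{\rm Bayes}$. The posterior mean is not affine here, so this risk is a fixed fraction below the best affine risk $\cM(\Var\eps_1)$. In this example $\tau=0$ and $\alpha=s=1$. So the dependence on $\alpha/s$ cannot be removed from Theorem~\ref{thm:lower}.

\section{Two examples}\label{sec:examples}

\subsection{Sharp constants and a loss of rate}\label{sec:rates}

The bounds \eqref{eq:main} remain sharp when the risk tends to zero. Let $H=\ell^2$, let $m$ be odd, and let $(e_j)_{j\ge1}$ be the real trigonometric basis of $L^2(0,1)$. We sample a smoothing operator of order $q>0$,
\[
(Ax)_i=\sum_{j\le m}j^{-q}x_je_j(i/m).
\]
The signal is $\xd_j=j^{-\beta-1/2}U_j$, where $\beta>0$ and the $U_j$ are independent copies of a bounded, nonconstant random variable. Sparse and discrete distributions are allowed. Put $p=2q+2\beta+1$ and
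\[
C_*=\int_0^\infty t^{-2\beta-1}\mmse(U_1\mid t^{-p/2}U_1+g)\,dt .
\]

\begin{corollary}[Sharp asymptotics]
Assume \eqref{eq:exp}. Suppose either that $\rho$ is quadratic, or that $\beta>2q>1$ and $\bar\rho(t)>0$ for $t\ne0$. Then
\[
\cR_\rho=(1+o(1))\,C_*\big(\sigma_\rho^2/m\big)^{2\beta/p}\qquad(m\to\infty).
\]
\end{corollary}
\begin{proof}
The nonzero singular values of $A$ are $\sqrt m\,j^{-q}$, $j\le m$, and the Gaussian model decouples over $j$. The integrand of $C_*$ is bounded by a multiple of $\min\{t^{2q},t^{-2\beta-1}\}$. Riemann sums therefore give $\cM(v)\sim C_*(v/m)^{2\beta/p}$.

Choose $k=\lceil m^{1/p}\log m\rceil$ and $s=\sqrt m\,k^{-q}$. Then $\tau^2$ is of order at most $k^{-2\beta}=o(m^{-2\beta/p})$, and $k/s^2$ exceeds $m^{-2\beta/p}$ only by a power of $\log m$. Also $\alpha^2\le2\sum_{j\le m}j^{-2q}$. Up to logarithmic factors, $\delta^2$ is at most $\max\{k^{2q}/m,(k/m)^{2q}\}$ in (Q). In the other case $\alpha\norm{\xd}$ is bounded, so (G) holds, and $\delta$ is at most $m^{(2q-\beta)/p}$ up to logarithmic factors. Thus $\Delta=o(m^{-2\beta/p})$ in both cases, and \eqref{eq:main} gives the claim.
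\end{proof}

For noise as in Lemma~\ref{lem:channels}(b) and $\beta>2q>1$, the ratio of $\cR_{\rm LS}$ to the risk with the learned fidelity is therefore asymptotically at least $(F\Var\eps_1)^{2\beta/p}$, whenever the variance is finite. Equality holds if $\eps_1$ has an exponential moment.

For impulsive noise even the rate is lost. Let $q+\beta>1/2$, so that $|(A\xd)_i|\le D_0$ for a constant $D_0$. Let $\eps_1$ take each of the values $0,\pm3D_0$ with positive probability. Rounding $y$ identifies the noise and hence $\xd_1,\dots,\xd_m$. Thus
\[
\cR_{\rm Bayes}\asymp m^{-2\beta},\qquad\text{whereas}\qquad\cR_{\rm LS}\asymp m^{-2\beta/(2q+2\beta+1)} .
\]
Here $A^*y$ determines $y$, so passing to the normal equations loses no information. The loss comes from the variational form alone.

\subsection{Sensors of unequal quality}

Finally we return to Gaussian noise with a diagonal covariance, as in \cite[Section 7.1]{BBLT}, but with variances that are mixed among the sensors. In \eqref{eq:cont} let $\eps\sim\cN(0,\Sigma_\eps)$ with $\Sigma_\eps=\diag(v_1,\dots,v_m)$. The $v_i$ are independent draws from a distribution on finitely many positive values. All methods, including the regularizer, may depend on $\Sigma_\eps$, and risks are averaged over the $v_i$. Let $\cR_{\rm Aff}$ be the risk of the best affine map.

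\begin{corollary}[Arithmetic versus harmonic mean]
For every square-integrable prior, $\cR_{\rm LS}\to\cM_\infty(\EE v_1)$. For a Gaussian prior, Tikhonov regularization without noise weight attains this limit, whereas
\[
\cR_{\rm Aff}\to\cM_\infty\big(1/\EE(1/v_1)\big).
\]
\end{corollary}
\begin{proof}
Regularizers that ignore $\Sigma_\eps$ attain the limit by Theorem~\ref{thm:limit}. For the lower bound, choose $J$ symmetric in the proof of Theorem~\ref{thm:lower}. Then $\chi$ is odd and has mean zero given $v_i$. Perform the coupling conditionally on $v_i$, and include $v_i$ in the $i$-th output. This is the channel of Lemma~\ref{lem:channels}(a) for the joint law of $(\eps_i,v_i)$. The two copies share $\Sigma_\eps$, hence the regularizer, and \eqref{eq:twopoint} still holds. The rest of that proof applies with $(\eps_i,v_i)$ and $(u_i,v_i)$ as conditioning variables in place of $\eps_i$ and $u_i$.

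Now let the prior be Gaussian with covariance $\Sigma$. The posterior mean for white noise of variance $\EE v_1$ is a Tikhonov method without noise weight. It is affine, so its averaged risk is exactly $\cM(\EE v_1)$. The best affine risk given $\Sigma_\eps$ is
\[
\tr\big(\Sigma^{1/2}(I+\Sigma^{1/2}A^*\Sigma_\eps^{-1}A\Sigma^{1/2})^{-1}\Sigma^{1/2}\big).
\]
For $f_1,f_2\in L^2(\Omega)$, the variance of $\sum_iv_i^{-1}\scp{f_1}{\phi_i}\scp{f_2}{\phi_i}$ tends to zero. Approximating $K$ by operators of finite rank, we get $A^*\Sigma_\eps^{-1}A\to\EE(1/v_1)K^*K$ in norm, in probability. Bounded convergence finishes the proof.
\end{proof}

If the variances $1$ and $100$ are equally likely, then the best regularizer works at noise level $50.5$. Learning the weights as well lowers this level to about $1.98$.

\section{Conclusion}\label{sec:conclusion}

We have determined the value of bilevel learning over all regularizers for ill-posed linear problems with independent, identically distributed noise. The noise and the fidelity enter through the single number $\sigma_\rho^2$. The prior and the operator enter through the Gaussian Bayes risk. A more expressive regularizer can thus never substitute for a noise model, while for regular noise densities it is enough to learn one additional scalar function.

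Several cases remain open. Our proofs need a smooth fidelity and do not cover the $\ell^1$ norm. For non-quadratic fidelities, the factor $\norm A^2/s^2$ in $\delta$ causes the restriction $\beta>2q$ in Section~\ref{sec:rates}, and we do not know whether it is necessary. Noise that is correlated or whose variance changes slowly has a non-white Gaussian limit, and it would be interesting to combine \eqref{eq:law} with the gaps that \cite{BBLT} found in that situation.

\end{document}
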